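# Ordinal Bregman duality: polynomial links and sharp dimension bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood of a regular exponential family is governed by a Bregman divergence whose second argument is the parameter. Fall, Barat and Dobigeon showed that this divergence is a scaled Bregman divergence with exchanged arguments, after a smooth change of coordinates, exactly when the two generators are projectively related. We replace the scaling identity by the requirement that both divergences rank the parameters in the same order. The coordinate map may be arbitrary, and the dual space may have any finite dimension $m$. For parameter dimension $n\ge2$, we prove that the link between the divergences is a polynomial for a dense set of data points, and for all of them when the coordinate map is continuous. Degree $k$ requires $m+1$ to be at least the dimension of the space of spherical harmonics of degree $k$ on $S^n$. This bound is sharp for every $n$ and $k$. For $m=n$, the projective characterization follows from the ranking alone. For regular exponential families, nonlinear links require $m\ge n(n+3)/2$. For families with finite support, the least dimension in degree $k$ is exactly $\binom{n+k}{n}-1$, and the extremal representations are given by Veronese maps.

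**Keywords:** Bregman divergences, regular exponential families, Legendre duality, ordinal embedding, Veronese map

## 1 Introduction

Regular exponential families are closely tied to convex analysis. Up to a term free of the expectation parameter $x$, their negative log-likelihood is a Bregman divergence $d_f(y,x)$, where $y$ is the sufficient statistic (Banerjee et al., 2005). This divergence is convex in $y$ but generally not in $x$. One therefore looks for coordinates in which the parameter becomes the first argument of another Bregman divergence.

Fall, Barat and Dobigeon (2026) formulated this problem through the identity
$$d_f(y,x)=g(y)\,d_h(\tau(x),\tau(y)),\qquad g>0. \tag{1}$$
They assume that $f$ and $h$ are strictly convex $C^2$ functions on open convex subsets of the same space $\mathbb R^n$, and that $\tau$ is a $C^1$ diffeomorphism. Put $\xi=\nabla h\circ\tau$. Their projective characterization states that (1) holds if and only if
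$$g(y)\begin{pmatrix}\xi(y)\\1\end{pmatrix}=M\begin{pmatrix}y\\1\end{pmatrix},\qquad f(y)=g(y)\,h^*(\xi(y))+\langle\zeta,y\rangle+\kappa \tag{2}$$
for some invertible matrix $M$, vector $\zeta$ and scalar $\kappa$.

Two restrictions are built into (1), besides smoothness. The relation between the divergences is linear, although any increasing relation would preserve likelihood regions and constrained maximum likelihood estimators. The dual space also has the dimension of the parameter space, which excludes embeddings into larger Bregman geometries.

This paper removes both restrictions. The projective representations turn out to be the first level of a hierarchy indexed by the degree of a polynomial, and we determine the dimension at which each level first appears.

Several earlier results are close to this question. Scaled and conformal Bregman identities were studied by Nock, Menon and Ong (2016) and Nock, Nielsen and Amari (2016). Bregman divergences restricted to embedded submanifolds are the curved representational divergences of Nielsen (2025). The expression of a divergence as a pairing of homogeneous coordinates is developed by Nielsen, Plus-Gourdon and Sugiyama (2026). For Euclidean distances in equal dimensions, rigidity under order constraints is the uniqueness theorem of ordinal embedding (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). To our knowledge, nonlinear links between general Bregman divergences have not been classified before.

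Our proofs draw on three known ideas. These are the functional equation behind the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973), the relation between ranks of polynomial kernels and Hilbert functions (Altschuler and Parrilo, 2021), and smooth convex extension and approximation (Ghomi, 2001; Azagra, 2013).

We obtain the following results for $n\ge2$.

- Theorem 1 shows that order-preserving representations have polynomial links and bounds their degree in terms of the dual dimension. It also extends (2) to higher degrees.
- Corollary 2 derives the projective characterization from the order of the likelihoods alone, with no regularity assumption on $\tau$.
- Theorem 3 constructs smooth representations of every degree and shows that the dimension bound is sharp.
- Corollary 4 gives the threshold for nonlinear links in regular exponential families, and the least dimension in every degree for families with finite support.

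Section 2 fixes notation. Section 3 states the characterization and existence theorems, and Section 4 applies them to exponential families. Section 5 concludes. All proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 Legendre duality and Bregman geometry

A *generator* is a differentiable strictly convex function on a nonempty open convex set. Throughout, $f$ is a generator on $\mathcal X\subset\mathbb R^n$, and
$$d_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The gradient $\nabla f$ is continuous and injective, hence a homeomorphism onto an open set $\Theta$. The Fenchel conjugate $\psi=f^*$ is finite on $\Theta$, where $(\nabla f)^{-1}$ is a continuous selection of its subdifferential. Thus $\psi\in C^1(\Theta)$ and $\nabla\psi=(\nabla f)^{-1}$.

Write $\theta=\nabla f(x)$ and define two vectors of $\mathbb R^{n+1}$,
$$p(x)=(\theta,\psi(\theta)),\qquad v(y)=(-y,1).$$
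Fenchel's equality gives
$$d_f(y,x)=f(y)+\langle v(y),p(x)\rangle. \tag{3}$$
As a function of $\theta$, this has gradient $x-y$. In particular, the range of $d_f(y,\cdot)$ is an interval $[0,R_y)$ with $0<R_y\le\infty$.

### 2.2 Algebraic degree of a generator

**Definition 1 (Algebraic degree).** The *algebraic degree* $\delta$ of $f$ is the least degree of a nonzero polynomial vanishing on the graph $p(\mathcal X)$ of $\psi$. If there is no such polynomial, $\delta=\infty$.

Since $\Theta$ is open and $\psi$ is not affine, $\delta\ge2$. For $k\ge1$, set
$$H_\delta(k)=\binom{n+k}{n}-\binom{n+k-\delta}{n}=\sum_{\substack{0\le j\le k\\ j>k-\delta}}\binom{n-1+j}{n-1},$$
where the subtracted term is omitted if $k<\delta$. This quantity is nondecreasing in $\delta$, and strictly increasing in $k$ when $n\ge2$. In particular,
$$H_\delta(1)=n+1,\qquad H_2(2)=\frac{n(n+3)}2,\qquad H_\delta(2)=\frac{n(n+3)}2+1\quad(\delta\ge3).$$
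The number $H_2(k)$ is the dimension of the space of spherical harmonics of degree $k$ on $S^n$.

### 2.3 Regular exponential families

For a regular minimal exponential family, $\psi(\theta)=\log\int e^{\langle\theta,y\rangle}\mu(dy)$ has an open domain, and $\mu$ is not carried by a hyperplane. The generator of the family is $f=\psi^*$ on $\mathcal X=\operatorname{int}\operatorname{dom}\psi^*$. We use the following standard properties (Barndorff-Nielsen, 1978).

- **(E1)** One has $\Theta=\operatorname{dom}\psi$. The functions $f$ and $\psi$ are $C^\infty$ with positive definite Hessians.
- **(E2)** The Laplace transform $e^\psi$ is holomorphic on $\Theta+i\mathbb R^n$.
- **(E3)** The function $\psi$ tends to $+\infty$ at each boundary point of $\Theta$. Hence $\|p(x)\|\to\infty$ as $x$ leaves the compact subsets of $\mathcal X$.

## 3 Ordinal dual Bregman representations

We address the following question.

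> $(\mathcal Q)$ Which Bregman divergences, in any finite dimension and with the transformed parameter as first argument, rank the parameters as the likelihood does?

**Definition 2 (Ordinal dual representation).** Let $h$ be a generator on $\mathcal T\subset\mathbb R^m$, and let $\tau:\mathcal X\to\mathcal T$ be any map. The pair $(h,\tau)$ is an *ordinal dual representation* of $f$, of *dimension* $m$, if for all $x,x',y\in\mathcal X$,
$$d_f(y,x)\le d_f(y,x')\iff d_h(\tau(x),\tau(y))\le d_h(\tau(x'),\tau(y)).$$

Equivalently, for each $y$ there is a strictly increasing *link* $\Phi_y:[0,R_y)\to\mathbb R$ such that
$$d_h(\tau(x),\tau(y))=\Phi_y\bigl(d_f(y,x)\bigr). \tag{4}$$
Necessarily $\Phi_y(0)=0$. Identity (1) is the case $\Phi_y(r)=r/g(y)$. We keep the notation $\xi=\nabla h\circ\tau$.

### 3.1 Polynomial characterization

Let $\mathcal X_j$ be the set of $y$ for which $\Phi_y$ is a polynomial of degree exactly $j$. A set is *Zariski dense* if no nonzero polynomial vanishes on it. The *degree* of the representation is the largest $j$ for which $\mathcal X_j$ is Zariski dense. Its existence is part of the next theorem.

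We write $\nu_k(y)$ for the Veronese vector, whose entries are the $\binom{n+k}{n}$ monomials in $y$ of degree at most $k$.

**Theorem 1 (Polynomial characterization).** *Let $n\ge2$, and let $(h,\tau)$ be an ordinal dual representation of $f$ of dimension $m$. Then it has a degree $k\ge1$, and the following hold.*

*i) Polynomial links. For all $y$ in a dense subset of $\mathcal X$, the link $\Phi_y$ is a polynomial of degree at most $k$. If $\tau$ is continuous, this holds for every $y\in\mathcal X$.*

*ii) Dimension bound. One has*
$$m+1\ \ge\ H_\delta(k)\ \ge\ H_2(k). \tag{5}$$
*If $m+1=H_\delta(k)$, then $\tau$ and $h\circ\tau$ are polynomials of degree at most $k$ in $p$. In particular, $\tau$ is continuous.*

*iii) Extremal representations. Suppose that $m+1=H_\delta(k)$ and $k\le\delta$. Then there are a function $g$ without zeros on $\mathcal X$, a matrix $M$ of rank $m+1$, and a polynomial $P(y,s)=s^k+\sum_{j<k}a_j(y)s^j$ of total degree $k$, such that for all $y\in\mathcal X$,*
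$$g(y)\begin{pmatrix}\xi(y)\\1\end{pmatrix}=M\,\nu_k(y),\qquad g(y)\,h^*(\xi(y))=-P\bigl(y,-f(y)\bigr), \tag{6}$$
$$g(y)\,\Phi_y(r)=P\bigl(y,r-f(y)\bigr)-P\bigl(y,-f(y)\bigr). \tag{7}$$
*If $k<\delta$, the matrix $M$ is square and invertible.*

*Proof.* See Appendix A.1.

For $k=1$ one has $P(y,s)=s+a_0(y)$ with $a_0$ affine. Then (6) is (2), and (7) is (1). The dimension bound forces this case when $m\le n$.

**Corollary 2 (Projective characterization from order alone).** *Let $n\ge2$ and $m\le n$. Let $h$ be a generator on $\mathcal T\subset\mathbb R^m$, and let $\tau:\mathcal X\to\mathcal T$ be any map. The following are equivalent.*

*a) The pair $(h,\tau)$ is an ordinal dual representation of $f$.*

*b) Identity (1) holds for some positive function $g$.*

*c) One has $m=n$, and (2) holds with $g>0$ and $M$ invertible.*

*Proof.* See Appendix A.2.

**Remark 1 (Role of the assumptions).** The condition $n\ge2$ cannot be dropped. For $f(x)=x^2/2$, $h(t)=1/t$ on $(0,\infty)$ and $\tau(x)=e^{-x}$, one finds
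$$d_h(\tau(x),\tau(y))=2e^y\Bigl(\cosh\sqrt{2d_f(y,x)}-1\Bigr).$$
The case $m=n=1$ leads to the equality problem for two-variable Cauchy means, which is known to have exceptional solutions (Losonczi, 2003; Matkowski, 2004). The equivalence of b) and c) does hold for $n=1$, by the same proof.

The condition $m\le n$ in Corollary 2 is also needed. Take $f(x)=\sqrt{1+\|x\|^2}$, $h(t)=\|t\|^2/2$ on $\mathbb R^{n+1}$ and $\tau=p$. Then (1) holds with the non-affine weight $g=f$. This is a form of an example of Nock, Menon and Ong (2016).

### 3.2 Existence and sharpness

Call a representation *smooth* if $\tau$ is $C^\infty$, $h\in C^\infty(\mathbb R^m)$ and $\nabla^2h\succ0$ everywhere. Such an $h$ is of Legendre type.

**Theorem 3 (Existence in every degree).** *Let $n\ge2$ and $k\ge1$. A smooth ordinal dual representation, all of whose links are polynomials of degree $k$, exists in each of the following cases.*

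*i) The generator is $\sqrt{1+\|x\|^2}$ on a sufficiently small ball about $0$, and $m+1=H_2(k)$.*

*ii) The generator is the restriction of any $f\in C^\infty(\mathcal X)$ with $\nabla^2f\succ0$ to a nonempty open convex set with compact closure in $\mathcal X$, and $m+1=\binom{n+k}{n}$.*

*iii) The generator $f$ is that of a regular minimal exponential family, on the whole of $\mathcal X$, and $m+1=\binom{n+k+1}{n+1}$. If $f$ has an affine majorant on $\mathcal X$, one may take $m+1=\binom{n+k}{n}$.*

*Proof.* See Appendix A.3.

By i), the bound $m+1\ge H_2(k)$ is the best possible in terms of $n$ and $k$. By ii), the bound $m+1\ge H_\delta(k)$ is attained locally, whenever $k<\delta$, for every $C^\infty$ generator with positive definite Hessian.

## 4 Application to regular exponential families

The extremal example of Theorem 3 i) has a piece of a sphere as the graph of $\psi$. For $n\ge2$, the graph of the log-partition function of a regular family lies on no quadric with a center. This raises the first threshold by one.

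**Corollary 4 (Sharp thresholds).** *Let $f$ be the generator of a regular minimal exponential family with $n\ge2$.*

*i) Consider an ordinal dual representation of $f$, or of its restriction to a nonempty open convex set. If*
$$m<\frac{n(n+3)}2,$$
*it has degree one. If in addition $\tau$ is continuous, the scaled identity (1) holds. Smooth representations of degree two and dimension $n(n+3)/2$ exist on every nonempty open convex set with compact closure in $\mathcal X$.*

*ii) If the sufficient statistic has finite support, the least dimension of an ordinal dual representation of degree $k$ on $\mathcal X$ is exactly $\binom{n+k}{n}-1$. Every representation of that degree and dimension satisfies (6) and (7) with $M$ invertible.*

*Proof.* See Appendix A.4.

**Remark 2 (Categorical distribution).** For probability vectors with $n+1$ positive entries, $f(y)=\sum_{i=0}^ny_i\log y_i$. Apply the construction of Appendix A.3 with $\ell=1$ and $x_0$ uniform. After rescaling $h$, it gives
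$$d_h(\tau(x),\tau(y))=\Bigl(1-\sum_{i=0}^n y_i\log x_i\Bigr)^k-\Bigl(1-\sum_{i=0}^n y_i\log y_i\Bigr)^k$$
in dimension $\binom{n+k}{n}-1$, and no smaller dimension is possible. In contrast, Theorem 1 shows that the transforms $1-e^{-d_f}$ and $\log(1+d_f)$ have no such representation in any finite dimension, whatever positive weight $g(y)$ is allowed.

## 5 Conclusion

For $n\ge2$, order-preserving dual Bregman representations have polynomial links, and their degree is sharply limited by the dual dimension. The projective characterization is the case of degree one and least dimension. We have not classified the nonlinear links for $n=1$. For an individual generator with $\delta\le k$, such as a Gaussian one, the least dimension in degree $k$ is also not determined here in general.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Put
$$K_y(x)=d_h(\tau(x),\tau(y))=h(\tau(x))-\langle\xi(y),\tau(x)\rangle+h^*(\xi(y)). \tag{8}$$
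Every $K_y$ belongs to the space of functions on $\mathcal X$
$$E=\operatorname{span}\{1,\tau_1,\dots,\tau_m,h\circ\tau\},\qquad \dim E\le m+2 .$$
Two lemmas prepare the proof.

**Lemma 1 (Links along a line).** *Let $n\ge2$ and let $L$ be a line. For all but at most $m+1$ points $y\in L\cap\mathcal X$, the link $\Phi_y$ is a polynomial of degree at most $m$.*

*Proof.* Take any $m+2$ distinct points of $L\cap\mathcal X$. The corresponding functions $K_y$ are linearly dependent modulo constants. After discarding zero coefficients, we have
$$\sum_{i=1}^q c_iK_{y_i}=\text{constant},\qquad c_i\ne0, \tag{9}$$
with $q\le m+2$. Since no $K_y$ is constant, $q\ge2$. It suffices to show that these $\Phi_{y_i}$ are polynomials of degree at most $q-2$.

Write $L=y_0+\mathbb Re$ and $y_i=y_0+t_ie$. Consider the $C^1$ map
$$\theta\longmapsto(a,b)=\bigl(\psi(\theta)-\langle\theta,y_0\rangle,\ -\langle\theta,e\rangle\bigr).$$
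The gradients of its components are $x-y_0$ and $-e$, which are independent when $x\notin L$. It therefore maps $\nabla f(\mathcal X\setminus L)$ onto an open set $\Omega\subset\mathbb R^2$. By (3),
$$d_f(y_i,x)=f(y_i)+a+t_ib .$$

We claim that this affine function maps $\Omega$ onto $(0,R_{y_i})$. For $r$ in that interval, the level set $\{d_f(y_i,\cdot)=r\}$ is a nonempty $C^1$ hypersurface in the coordinate $\theta$. It is infinite because $n\ge2$.

On the other hand, $d_f(y_i,\cdot)$ increases strictly along each ray from $y_i$. Indeed, let $\varphi(t)=f(y_i+tw)$ with $w\ne0$. For $0\le t<t'$,
$$d_f(y_i,y_i+t'w)-d_f(y_i,y_i+tw)=d_\varphi(t,t')+t\bigl(\varphi'(t')-\varphi'(t)\bigr)>0 .$$
So the level set has at most two points on $L$, which proves the claim.

Equation (9) now reads
$$\sum_{i=1}^q c_i\,\Phi_{y_i}\bigl(f(y_i)+a+t_ib\bigr)=\text{constant on }\Omega .$$
The links are monotone, hence locally integrable. Apply the operator $\prod_{j\ne i}(\partial_b-t_j\partial_a)$ in the sense of distributions. It annihilates the constant and every term except the $i$th, so
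$$c_i\prod_{j\ne i}(t_i-t_j)\;\Phi_{y_i}^{(q-1)}\bigl(f(y_i)+a+t_ib\bigr)=0\quad\text{on }\Omega .$$
By the claim, $\Phi_{y_i}^{(q-1)}=0$ on $(0,R_{y_i})$. Thus $\Phi_{y_i}$ equals a polynomial of degree at most $q-2$ almost everywhere on that interval. By monotonicity, it does so everywhere on it.

It remains to treat the endpoint $0$. Each $K_{y_j}$ is now continuous on $\mathcal X\setminus\{y_j\}$. By (9), $K_{y_i}$ is continuous at $y_i$ as well. Hence $\Phi_{y_i}$ is continuous at $0$. ∎

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^{n+1}$. Let $\mathcal H_k$ be the subspace of homogeneous polynomials of degree $k$, and put $V_k=\{F\circ p:F\in\mathcal P_k\}$.

**Lemma 2 (Polynomials on the graph).** *Let $k\ge1$.*

*a) One has $\dim(V_k/V_{k-1})=H_\delta(k)$.*

*b) If $\lambda$ is a nonzero linear functional on $\mathcal H_k$, then $y\mapsto\lambda(\langle v(y),\cdot\rangle^k)$ is a nonzero polynomial of degree at most $k$. Consequently, the powers $\langle v(y),\cdot\rangle^k$ span $\mathcal H_k$ when $y$ ranges over a Zariski dense set.*

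*Proof.* a) Let $I\subset\mathbb R[\theta,\sigma]$ be the ideal of polynomials vanishing on the graph $\sigma=\psi(\theta)$, $\theta\in\Theta$. If $I=0$, the assertion follows from $\dim\mathcal H_k=\binom{n+k}{n}$.

Otherwise, write nonzero generators of $I$ as $QF_1,\dots,QF_l$, where the $F_i$ have no common nonconstant factor. By Gauss's lemma, the $F_i$ generate the unit ideal in $\mathbb R(\theta)[\sigma]$. Clearing denominators gives a nonzero $D\in\mathbb R[\theta]$ with $QD\in I$.

Thus $Q(\theta,\psi(\theta))$ vanishes on the dense subset $\{D\ne0\}$ of $\Theta$, and on all of $\Theta$ by continuity. It follows that $I=(Q)$ and $\deg Q=\delta$. Hence $\dim V_k=\dim\mathcal P_k-\dim\mathcal P_{k-\delta}$, with $\mathcal P_j=0$ for $j<0$. Taking differences proves a).

b) By the multinomial formula, the coefficients of this polynomial in $y$ are nonzero multiples of the values of $\lambda$ on the monomial basis of $\mathcal H_k$. ∎

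We now prove the theorem.

*Step 1: the dimension bound.* Suppose that $\mathcal X_j$ is Zariski dense. For $y\in\mathcal X_j$, equations (3) and (4) show that $K_y\in E\cap V_j$. Modulo $V_{j-1}$, it is a nonzero multiple of $\langle v(y),p\rangle^j$. By Lemma 2, the natural map $E\cap V_j\to V_j/V_{j-1}$ is onto. Its kernel contains the constants, so
$$m+2\ge\dim E\ge\dim(E\cap V_j)=H_\delta(j)+\dim(E\cap V_{j-1})\ge H_\delta(j)+1. \tag{10}$$

*Step 2: existence of the degree.* By Lemma 1, the set $\mathcal X_1\cup\dots\cup\mathcal X_m$ is dense in $\mathcal X$. One of these finitely many sets is therefore Zariski dense. By (10), only finitely many $\mathcal X_j$ are Zariski dense. So the degree $k$ exists and satisfies (5).

The sets $\mathcal X_j$ with $k<j\le m$ lie in the zero set of a single nonzero polynomial, which is closed and nowhere dense. Hence $\mathcal X_1\cup\dots\cup\mathcal X_k$ is dense in $\mathcal X$.

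*Step 3: continuous coordinates.* Suppose that $\tau$ is continuous, so that $K_y(x)$ is continuous in $y$. Fix $y$ and choose $y_i\to y$ in $\mathcal X_1\cup\dots\cup\mathcal X_k$. Choose $x_0,\dots,x_k$ at which $d_f(y,\cdot)$ takes distinct values.

For large $i$, the link $\Phi_{y_i}$ is the interpolation polynomial through the $k+1$ points $(d_f(y_i,x_j),K_{y_i}(x_j))$. Its coefficients therefore converge to those of a polynomial $\Pi$ of degree at most $k$. Passing to the limit in (4) gives $K_y=\Pi(d_f(y,\cdot))$. This completes i).

*Step 4: equality.* If $m+1=H_\delta(k)$, every inequality in (10) with $j=k$ is an equality. Thus
$$E\subset V_k,\qquad E\cap V_{k-1}=\mathbb R,\qquad (1,\tau_1,\dots,\tau_m,h\circ\tau)\text{ is a basis of }E. \tag{11}$$
The first statement completes ii). By Step 3, every link is a polynomial of degree at most $k$.

*Step 5: the extremal form.* Assume in addition that $k\le\delta$. Put
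$$\widetilde E=\{F\in\mathcal P_k:F\circ p\in E\},\qquad \widetilde E_0=\{F\in\widetilde E:F(0)=0\}.$$
Since $k-1<\delta$, the map $F\mapsto F\circ p$ is injective on $\mathcal P_{k-1}$. By (11), $\widetilde E\cap\mathcal P_{k-1}=\mathbb R$.

Write $\Phi_y(f(y)+s)=\sum_{j=0}^kb_j(y)s^j$. The polynomial $\sum_jb_j(y)\langle v(y),\cdot\rangle^j$ is a nonconstant element of $\widetilde E$, so $b_k(y)\ne0$ for every $y$. Set $g=1/b_k$ and $a_j=gb_j$ for $1\le j\le k$, and define
$$G_y=\sum_{j=1}^ka_j(y)\langle v(y),\cdot\rangle^j\in\widetilde E_0 .$$

Taking the homogeneous part of degree $k$ is an injective map $\widetilde E_0\to\mathcal H_k$. It sends $G_y$ to $\langle v(y),\cdot\rangle^k$. By Lemma 2 b), it is an isomorphism, the $G_y$ span $\widetilde E_0$, and the following holds.

> $(\ast)$ For every nonzero linear functional $\lambda$ on $\widetilde E_0$, the function $y\mapsto\lambda(G_y)$ is a nonzero polynomial of degree at most $k$.

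The coefficients of $\sigma^j$ and $\theta_1^j$ in $G_y$ are $a_j(y)$ and $(-y_1)^ja_j(y)$. By $(\ast)$, both are polynomials of degree at most $k$, possibly zero. Hence $\deg a_j\le k-j$.

By (8),
$$G_y\circ p=g(y)\,h\circ\tau-\langle g(y)\xi(y),\tau\rangle-a_0(y),\qquad a_0:=g\,(b_0-h^*\circ\xi).$$
The coordinates of $F\circ p$ in the basis (11) are linear functionals of $F\in\widetilde E_0$. Those along $\tau_1,\dots,\tau_m,h\circ\tau$ are independent, because $\widetilde E_0$ maps onto $E/\mathbb R$. By $(\ast)$, the functions $g\xi_1,\dots,g\xi_m,g$ are linearly independent polynomials of degree at most $k$. This is the first identity in (6), with $M$ of rank $m+1$. If $k<\delta$, then $m+1=\binom{n+k}{n}$ and $M$ is square.

Likewise, $a_0$ is a polynomial of degree at most $k$. So $P(y,s)=\sum_{j=0}^ka_j(y)s^j$ has total degree $k$, and
$$P(y,s)=g(y)\,\Phi_y(f(y)+s)-g(y)\,h^*(\xi(y)).$$
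Setting $s=-f(y)$ gives the second identity in (6). Setting $s=r-f(y)$ then gives (7). ∎

### A.2 Proof of Corollary 2

Clearly b) implies a). Under a), Theorem 1 gives
$$n+1\ge m+1\ge H_\delta(k)\ge n+k .$$
Hence $m=n$ and $k=1<\delta$, and part iii) of the theorem applies. Equation (6) becomes (2), with $a_0(y)=\langle\zeta,y\rangle+\kappa$. Equation (7) becomes $g(y)\Phi_y(r)=r$, so $g>0$. This proves c).

Assume c) and fix $x$. By (2) and (8), the function $y\mapsto g(y)K_y(x)$ is $f$ plus an affine function. It is nonnegative and vanishes at $y=x$, so its gradient vanishes there too. The only such function is $d_f(\cdot,x)$, which proves b).

Finally, under b) one has $\mathcal X_1=\mathcal X$, so Lemma 1 and Step 2 are not needed. The other steps do not use $n\ge2$. Thus b) and c) are also equivalent for $m=n=1$. ∎

### A.3 Proof of Theorem 3

We use the following case of Azagra (2013, Theorem 5 in the arXiv version).

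> Let $\phi_0:\mathbb R^m\to\mathbb R$ be convex, and suppose that $\phi_0$ minus some linear function tends to $+\infty$ at infinity. For every continuous $\varepsilon:\mathbb R^m\to(0,\infty)$, there is a real analytic $\phi$ with $\nabla^2\phi\succ0$ and $|\phi-\phi_0|\le\varepsilon$.

The next lemma produces the generator $h$. Its compact case is a version for functions of the extension theorem of Ghomi (2001). The proof glues by a smooth maximum, as in Azagra (2013).

**Lemma 3 (Convex extension).** *Let $U\subset\mathbb R^n$ be open, and let $\tau,\xi:U\to\mathbb R^m$ and $\eta:U\to\mathbb R$ be $C^\infty$. Put*
$$K(y,x)=\eta(x)-\eta(y)-\langle\xi(y),\tau(x)-\tau(y)\rangle .$$
*Assume that $K(y,x)>0$ for $x\ne y$, and that $\nabla_x^2K(y,x)\succ0$ at $x=y$. Let $Z\subset U$ be nonempty and satisfy one of the following conditions.*

*(C) The set $Z$ is compact.*

*(G) One has $Z=U$ and $\xi$ is bounded. For each $z\in U$, as $x$ leaves the compact subsets of $U$,*
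$$K(z,x)\to\infty,\qquad\liminf\frac{K(z,x)}{1+\|\tau(x)\|}>0,\qquad\liminf K(x,z)>0 .$$

*Then there is $h\in C^\infty(\mathbb R^m)$ with $\nabla^2h\succ0$ such that $d_h(\tau(x),\tau(y))=K(y,x)$ for all $x,y\in Z$.*

*Proof.* *i) A local generator.* Since $K(y,\cdot)$ is minimal at $y$, we have $\nabla\eta=J_\tau^\top\xi$. Differentiating gives
$$J_\tau^\top J_\xi=\nabla_x^2K|_{x=y}\succ0,$$
so $\tau$ is an immersion. The identity
$$K(y,x)+K(x,y)=\langle\xi(x)-\xi(y),\tau(x)-\tau(y)\rangle$$
shows that $\tau$ is injective, and that it is proper in case (G). In case (C), shrink $U$ to a relatively compact neighborhood of $Z$. In both cases, $\tau$ is then an embedding and $\Sigma=\tau(Z)$ is closed.

Choose a tubular neighborhood $O$ of $\tau(U)$ and a smooth map $\pi:O\to U$ with $\pi\circ\tau=\mathrm{id}$. Put $e(t)=t-\tau(\pi t)$ and
$$h_0(t)=\eta(\pi t)+\langle\xi(\pi t),e(t)\rangle+C(\pi t)\|e(t)\|^2,$$
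where $C$ is a smooth function on $U$. Then $h_0\circ\tau=\eta$, and $\nabla\eta=J_\tau^\top\xi$ gives $\nabla h_0\circ\tau=\xi$. Differentiating yields $J_\tau^\top\nabla^2h_0\,J_\tau=J_\tau^\top J_\xi\succ0$.

At a point of $\tau(U)$, the last term of $h_0$ contributes $2CJ_e^\top J_e$ to the Hessian, and the kernel of $J_e$ is the tangent space. The Hessian at that point is thus positive definite for all sufficiently large $C$, locally uniformly. Choose $C$ by a partition of unity and shrink $O$, so that $\nabla^2h_0\succ0$ on $O$.

*ii) An outer generator.* For $t\in O$, let $l_t$ be the affine function tangent to $h_0$ at $t$. Note that $(h_0-l_{\tau(y)})(\tau(x))=K(y,x)$.

Fix $a\in\Sigma$ and a closed ball $B\subset O$ centered at $a$. By (C) or (G), there is $c>0$ such that
$$h_0-l_a\ge c\,(1+\|\cdot\|)\quad\text{on }\Sigma\setminus B. \tag{12}$$
For $t$ close to $a$, the same bound holds for $l_t$ with $c/2$ in place of $c$. If also $t\notin\Sigma$, strict convexity on $B$ gives $h_0-l_t>0$ on the compact set $\Sigma\cap B$. Consequently, $\Sigma$ has a neighborhood $N\subset O$, closed in $\mathbb R^m$, such that
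$$\epsilon_t:=\inf_\Sigma\,(h_0-l_t)>0\qquad\text{for all }t\in\partial N .$$
In case (C), take $N$ compact. In case (G), shrink $N$ so that, for $t\in N$, one has $\|e(t)\|\le1$ and the coefficients of $l_t-l_{\tau(\pi t)}$ are at most $1/(1+\|t\|)$ in absolute value.

The slopes of the $l_t$, $t\in N$, are then bounded. Moreover, for each $a=\tau(z)\in\Sigma$,
$$\inf_{t\in\partial N}(h_0-l_t)(a)>0. \tag{13}$$
Indeed, the expression is positive and continuous in $t$. In case (G), as $\|t\|\to\infty$, the point $\pi t$ leaves the compact subsets of $U$ and the expression equals $K(\pi t,z)+o(1)$.

By (12), for a fixed $a_0\in\Sigma$ there are $c,c'>0$ with $l_{a_0}+c\|\cdot\|-c'<h_0$ on $\Sigma$. Define
$$\phi_0=\max\Bigl\{l_{a_0}+c\|\cdot\|-c',\ \sup_{t\in\partial N}\bigl(l_t+\tfrac12\epsilon_t\bigr)\Bigr\}.$$
On $\Sigma$ we have $l_t+\frac12\epsilon_t\le h_0-\frac12(h_0-l_t)$, so (13) gives $\phi_0<h_0$ there. Since the slopes are bounded, $\phi_0$ is finite and convex on $\mathbb R^m$. Also $\phi_0>h_0$ on $\partial N$, and $\phi_0-l_{a_0}$ tends to $+\infty$ at infinity.

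The set $\Sigma\cup\partial N$ is closed, so the positive function $\frac12|\phi_0-h_0|$ on it extends to a positive continuous function on $\mathbb R^m$. Azagra's theorem then provides $\phi\in C^\infty(\mathbb R^m)$ with
$$\nabla^2\phi\succ0,\qquad \phi<h_0\text{ on }\Sigma,\qquad\phi>h_0\text{ on }\partial N .$$

*iii) Gluing.* Let $\chi$ be smooth, even and convex, with $\chi(s)=|s|$ for $|s|\ge1$. For $s>0$, put
$$\mathcal M(\alpha,\beta,s)=\tfrac12\Bigl(\alpha+\beta+s\,\chi\bigl((\alpha-\beta)/s\bigr)\Bigr).$$
This function is smooth and jointly convex, and it equals $\max(\alpha,\beta)$ when $|\alpha-\beta|\ge s$. Its partial derivatives satisfy $\mathcal M_\alpha,\mathcal M_\beta\ge0$, $\mathcal M_\alpha+\mathcal M_\beta=1$ and $|\mathcal M_s|\le1$.

Choose a smooth function $\varepsilon>0$ on $\mathbb R^m$ with two properties: $\varepsilon<|h_0-\phi|$ on $\Sigma\cup\partial N$, and $\|\nabla^2\varepsilon\|$ is smaller than the least eigenvalues of $\nabla^2h_0$ and $\nabla^2\phi$ at each point of $N$. A locally finite sum of bump functions with small enough coefficients will do.

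Set $h=\mathcal M(h_0,\phi,\varepsilon)$ on $N$ and $h=\phi$ elsewhere. Near $\partial N$ we have $h=\phi$, so $h$ is smooth. On $N$,
$$\nabla^2h\succeq\mathcal M_\alpha\nabla^2h_0+\mathcal M_\beta\nabla^2\phi+\mathcal M_s\nabla^2\varepsilon\succ0 .$$
Near $\Sigma$ we have $h=h_0$. Hence $h\circ\tau=\eta$ and $\nabla h\circ\tau=\xi$ on $Z$, which proves the lemma. ∎

In each part of Theorem 3, we take $K(y,x)=\Phi_y(d_f(y,x))$, with $\Phi_y(0)=0$ and $\Phi_y'>0$ on the relevant range. Then $K>0$ off the diagonal, and
$$\nabla^2_xK|_{x=y}=\Phi_y'(0)\nabla^2f(y)\succ0 .$$
Since $K(y,y)=0$, the form required by Lemma 3 follows once $K$ is written as $\eta(x)-\langle\xi(y),\tau(x)\rangle$ plus a function of $y$.

*Part i).* For $f(x)=\sqrt{1+\|x\|^2}$, one computes
$$p(x)=\frac{(x,-1)}{f(x)}\in S^n,\qquad d_f(y,x)=f(y)\bigl(1-\langle p(y),p(x)\rangle\bigr).$$
Let $m+1=H_2(k)$. By the addition theorem (Stein and Weiss, 1971, Ch. IV), the real spherical harmonics of degree $k$ have a basis $Y_0,\dots,Y_m$ with
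$$\sum_{i=0}^mY_i(p)Y_i(p')=C_k(\langle p,p'\rangle),\qquad p,p'\in S^n .$$
Here $C_k$ is a Gegenbauer polynomial of degree $k$, normalized by $C_k(1)=1$. All its zeros lie in $(-1,1)$, so $C_k'(1)>0$.

After reordering the basis and changing a sign, assume that $Y_0(p(0))>0$. Choose a ball $U$ about $0$ such that $Y_0(p(y))>0$ and $C_k'(\langle p(y),p(x)\rangle)>0$ for all $x,y\in U$. Take
$$\Phi_y(r)=\frac{1-C_k(1-r/f(y))}{Y_0(p(y))}.$$
Then
$$K(y,x)=-Y_0(p(x))-\sum_{i=1}^m\frac{Y_i(p(y))}{Y_0(p(y))}\,Y_i(p(x))+\frac1{Y_0(p(y))}.$$
Lemma 3 applies in case (C), with $Z$ a smaller closed ball.

*Parts ii) and iii).* In ii), let $Z$ be the closure of the given subdomain, and let $U$ be a neighborhood of $Z$ with compact closure in $\mathcal X$. In iii), let $Z=U=\mathcal X$.

If $f$ has an affine majorant on $U$, as it always does in ii), choose an affine $\ell$ with $\gamma:=\ell-f\ge1$. For the general assertion in iii), take $\gamma=1$. Fix $x_0\in U$ and put
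$$\rho(y)=\gamma(y)+d_f(y,x_0),\qquad\omega(y)=\frac{v(y)}{\rho(y)},\qquad\Phi_y(r)=\frac{(r+\gamma(y))^k-\gamma(y)^k}{\rho(y)^k}.$$
By (3),
$$K(y,x)=\bigl(1+\langle\omega(y),p(x)-p(x_0)\rangle\bigr)^k-\bigl(\gamma(y)/\rho(y)\bigr)^k. \tag{14}$$

The first term is a polynomial of degree at most $k$ in the $n+1$ coordinates of $\omega(y)$. When $\gamma=\ell-f$, the function $\rho$ is affine, say $\rho(y)=\langle v(y),q\rangle$. Then $\langle\omega(y),q\rangle=1$, and one coordinate can be eliminated. Let $n'\in\{n,n+1\}$ be the number of coordinates retained.

Let $\xi(y)$ list the nonconstant monomials of degree at most $k$ in these coordinates. Let $-\tau(x)$ list their coefficients in the first term of (14), and let $\eta(x)$ be its constant coefficient. This gives the required form with $m+1=\binom{n'+k}{n'}$. Moreover, $\tau$ is a polynomial of degree at most $k$ in $p$. Part ii) now follows from case (C) of Lemma 3.

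For iii), we check (G). Fix $z\in\mathcal X$. A nonnegative convex function with a single zero, interior to its domain, grows at least linearly away from that zero. Apply this to $d_f(\cdot,z)$, and to $d_f(z,\cdot)$ in the coordinate $\theta$. Together with (3), it gives $c>0$ such that, outside a compact neighborhood of $z$,
$$d_f(x,z)\ge c\,(1+\|x\|),\qquad d_f(z,x)\ge c\,(1+\|p(x)\|). \tag{15}$$

The first inequality with $z=x_0$, together with $\rho\ge1$, shows that $\omega$ is bounded. Hence $\xi$ is bounded. Next, $(r+\gamma)^k-\gamma^k\ge r^k$ gives
$$K(y,x)\ge\bigl(d_f(y,x)/\rho(y)\bigr)^k .$$
By (15), $K(z,x)\ge c'(1+\|p(x)\|)^k$ outside a compact set, for some $c'>0$. With (E3), this gives the first two limit conditions in (G).

For both choices of $\gamma$, one has $\rho(x)\le d_f(x,z)+C(1+\|x\|)$ for some constant $C$. By (15), the ratio $d_f(x,z)/\rho(x)$ is bounded away from zero outside a compact set. This gives the third condition, and Lemma 3 completes the proof. ∎

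### A.4 Proof of Corollary 4

**Lemma 4 (No central quadric).** *Consider a regular minimal exponential family with $n\ge2$. There are no point $p_0\in\mathbb R^{n+1}$ and nonzero quadratic form $Q_2$ such that $Q_2(p(x)-p_0)$ is constant on $\mathcal X$.*

*Proof.* Suppose otherwise. Invertible affine changes of $\theta$, and the addition of an affine function to $\psi$, preserve the class of regular minimal log-partition functions. We may therefore assume $p_0=0$, so that
$$\alpha\,\psi(\theta)^2+\psi(\theta)\langle b,\theta\rangle+q(\theta)=c\qquad\text{on }\Theta,$$
where $q$ is a quadratic form and $(\alpha,b,q)\ne0$.

Suppose first that $\alpha\ne0$. After a linear function is added to $\psi$, its square is a polynomial of degree at most two. By (E3), $\Theta=\mathbb R^n$.

Restrict to a line, and write $\varphi(t)=\psi(te)$, $\varphi^2=\Pi$ and $\Lambda=\exp\varphi$. By (E2), $\Lambda$ is entire. Hence $\varphi=\Pi'\Lambda/(2\Lambda')$ extends meromorphically to $\mathbb C$. Its square is $\Pi$, so it is entire with at most linear growth. It is therefore affine, which contradicts strict convexity.

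Suppose now that $\alpha=0$. Then $b\ne0$, since a nonzero quadratic form is not constant on an open set. Choose linear coordinates $\theta=(u,w)\in\mathbb R\times\mathbb R^{n-1}$, with $u=\pm\langle b,\theta\rangle$, such that $\Theta$ meets $\{u>0\}$. After subtracting a linear function, we have on that part of $\Theta$
$$\psi(u,w)=\frac{c_0+q_0(w)}u,$$
with $q_0$ a quadratic form. The Hessian of $\psi$ is positive in the $w$ directions and in the radial direction. These two facts give $q_0\succ0$ and $c_0>0$. By (E3), $\Theta$ contains the whole half-space $\{u>0\}$.

Since $n\ge2$, we can choose $w$ with $q_0(w)=3c_0$. Write $y=(y_1,y')$ accordingly. By (E2), we may evaluate the Laplace transform at $(u,0)$ and at $(u,iw)$. Adding real parts gives
$$e^{c_0/u}+e^{-2c_0/u}=\int e^{uy_1}\bigl(1+\cos\langle w,y'\rangle\bigr)\,\mu(dy),\qquad u>0 .$$
The right-hand side is convex in $u$, and the left-hand side tends to $2$ as $u\to\infty$. A convex function with this limit is at least $2$ everywhere. But the left-hand side equals $2-c_0/u+O(u^{-2})$, a contradiction. ∎

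*Part i).* By analyticity, a polynomial that vanishes on an open piece of the graph of $\psi$ vanishes on the whole graph. Restricting $f$ therefore changes neither $\delta$ nor the polynomial $Q$ in the proof of Lemma 2.

Suppose that a representation has degree $k\ge2$ and $m+1\le n(n+3)/2=H_2(2)$. By (5), this forces $k=\delta=2$ and $m+1=H_2(2)$. Step 5 of Appendix A.1 then applies. The coefficient $a_1$ is affine, so $a_1(y)=-2\langle v(y),p_0\rangle$ for some $p_0\in\mathbb R^{n+1}$. Thus
$$G_y=\langle v(y),\cdot-p_0\rangle^2-\langle v(y),p_0\rangle^2 .$$
The $G_y$ and the constants span $\widetilde E$. This space contains $Q$, because $Q\circ p=0$. Hence $Q$ is a nonzero quadratic form in $p-p_0$ plus a constant, which contradicts Lemma 4.

The degree is therefore one. If $\tau$ is continuous, every link is linear by Theorem 1 i), and this is (1). The existence statement is Theorem 3 ii) with $k=2$.

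*Part ii).* Let $\mu$ have finite support, and let $\mu_{\min}>0$ be its smallest mass. For $y$ in the convex hull of the support, $\psi(\theta)\ge\langle\theta,y\rangle+\log\mu_{\min}$. So $f\le-\log\mu_{\min}$ on $\mathcal X$, and Theorem 3 iii) gives a representation of degree $k$ and dimension $\binom{n+k}{n}-1$.

The remaining assertions follow from Theorem 1 once we show that $\delta=\infty$. Suppose that a polynomial $F$ satisfies $F(\theta,\psi(\theta))=0$ on $\Theta=\mathbb R^n$. Fix $w\ne0$. The function $\Lambda(t)=e^{\psi(tw)}$ is entire of exponential type. By strict convexity, it is not of the form $e^{at+b}$. By Hadamard's factorization theorem, it has a complex zero, of some order $l\ge1$.

Continue $\log\Lambda$ analytically along loops around this zero. For every real $t$ and integer $j$, we obtain
$$F\bigl(tw,\ \psi(tw)+2\pi i\,jl\bigr)=0 .$$
The polynomial $F(tw,\cdot)$ has infinitely many roots, so it is zero. Since $t$ and $w$ are arbitrary, $F=0$. ∎
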